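\documentclass[12pt,a4paper]{article}

\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}

\newcommand{\E}{{\rm E}}
\newcommand{\LN}{{\rm LN}}
\newcommand{\head}[1]{\par\vspace{0.1in}\noindent{\bf #1}\ }
\newcommand{\done}{\hfill$\Box$\par\vspace{0.1in}}

\begin{document}

\begin{center}
{\Large\bf Consistency and Minimax Rates for Bayesian\\[2mm] Density Estimation under Length Bias}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Length biased data can be analysed by fitting a Dirichlet process mixture of log--normals to the observations and dividing the fitted density by $y$. Hatjispyros, Nicoleris and Walker (2015) proved that this division preserves $L_1$ consistency when the kernel parameters are confined to a compact set and the true density is itself such a mixture. We remove these restrictions. Posterior consistency passes from the biased to the debiased density for every target with a finite mean. For the debiased predictive density we find a necessary and sufficient condition on the prior of the common scale. The customary gamma prior on the precision violates it, and the estimator then exists for no sample size. We also convert Hellinger rates for the biased density into $L_1$ rates for the target, with the best possible exponent. As a result, one fixed prior attains, up to a logarithmic factor, the minimax rate $n^{-2\beta\gamma/(2\beta+1)}$, $\gamma=\min\{1/2,r/(1+r)\}$, for every smoothness $\beta>0$ and every order $r>0$ at which the target distribution function vanishes at the origin.

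\vspace{0.1in}\noindent{\sl Keywords:} Dirichlet process mixture; Length biased sampling; Minimax rate; Posterior consistency.
\end{abstract}

\section{Introduction}

Suppose that a positive quantity has a density $f_0$ with finite mean, and that units enter the sample with probability proportional to their size. The recorded values $Y_1,\ldots,Y_n$ are then independent with density
$$
g_0(y)=c_0\,y\,f_0(y),\qquad c_0=\int_0^\infty y^{-1}g_0(y)\,dy ,
$$
and the task is to recover $f_0$. Applications are described by Cox (1969) and by Patil and Rao (1978). On the frequentist side, Vardi (1982) studied maximum likelihood, Jones (1991) introduced a kernel estimator, and Efromovich (2004) developed a minimax theory under squared error for weights bounded away from zero.

Hatjispyros, Nicoleris and Walker (2015), henceforth HNW, proposed a Bayesian solution. They give the sampled density a Dirichlet process mixture prior with log--normal kernels $\LN(y|\mu,\sigma^2)$, compute its posterior predictive $g_n$, and estimate $f_0$ by
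\begin{equation}\label{fn}
f_n(y)=c_n^{-1}y^{-1}g_n(y),\qquad c_n=\int_0^\infty y^{-1}g_n(y)\,dy .
\end{equation}
Their theorem states that if $g_n\to g_0$ in $L_1$ almost surely, then $f_n\to f_0$ in the same sense. Its proof assumes that the prior is restricted to $|\mu|<M$ and $\underline\sigma<\sigma<\overline\sigma$, and that $g_0$ is a log--normal mixture under the same restrictions. Such an $f_0$ is analytic and vanishes at the origin faster than every power of $y$. The theorem therefore covers neither the prior nor the simulated examples of that paper, and it gives no rate.

The obstacle is that $c_n$ is an exponential moment of the predictive law of $\log Y$, which $L_1$ convergence does not control. Results on mixtures of normals, such as the consistency theorems of Lijoi et al.\ (2005) and Bariletto and Walker (2026) or the rates of Kruijer et al.\ (2010) and Shen et al.\ (2013), describe only $g$. The closest work on posterior moments that we know is Chae et al.\ (2021). Their Theorem 5.1 bounds polynomial moments of order below four, for the deterministic scale $n^{-1/5}$ and a twice differentiable true density with sub--Gaussian tails.

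We show that the lower tail of the predictive is dominated by that of the sample itself, through an inequality that holds for every data set. Three results follow.
\begin{enumerate}
\item Consistency passes from $g$ to $f$ with no condition on $f_0$ near the origin, no bound on the locations and no lower bound on the scales (Theorem 1). For a common scale with prior $\pi$, the posterior of $f$ needs no upper bound on the scale either. For the estimator (\ref{fn}) the exact requirement is
$$
\int_{\sigma>1}\sigma^{-k}e^{\sigma^2/2}\,\pi(d\sigma)<\infty\quad\mbox{for some }k .
$$
\item If the distribution function of $f_0$ is $O(y^r)$ at the origin, a Hellinger rate $\varepsilon_n$ for $g$ gives the $L_1$ rate $\varepsilon_n^{2\gamma}$ for $f$, where $\gamma=\min\{1/2,r/(1+r)\}$. A logarithmic factor appears when $r=1$ (Theorem 2).
\item A prior that depends on none of $n$, $r$ and the smoothness $\beta$ has risk of order $n^{-2\beta\gamma/(2\beta+1)}$, up to a logarithmic factor, and no estimator has a smaller order (Theorem 3).
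\end{enumerate}

Section 2 collects two facts that do not depend on the model. Section 3 specifies the priors and proves the tail inequality. The theorems are stated and proved in Section 4 and illustrated in Section 5. Section 6 is a discussion, and the Appendix supplies a uniform Hellinger bound needed for Theorem 3.

\section{Supporting theory and methodology}

We write $d_1$ for the $L_1$ distance and $h^2(g,g_0)=\int(\sqrt g-\sqrt{g_0})^2$, so that $h^2\le d_1\le2h$. The distribution functions of $f_0$ and $g_0$ are $F_0$ and $G_0$. To a density $g$ on $(0,\infty)$ corresponds the density $p(x)=e^xg(e^x)$ on the logarithmic scale, and both distances are the same on the two scales. In particular $X_i=\log Y_i$ has density $p_0$. Put
$$
c(g)=\int_0^\infty \frac{g(y)}{y}\,dy,\qquad T_t(g)=\int_0^t \frac{g(y)}{y}\,dy,\qquad
\Delta(g)=\int_0^\infty \frac{|g(y)-g_0(y)|}{y}\,dy .
$$
When $c(g)<\infty$, the debiased version of $g$ is $f(y)=g(y)/\{c(g)y\}$.

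\head{Lemma 1.} {\it If $c(g)<\infty$, then $|c(g)-c_0|\le\Delta(g)$ and $d_1(f,f_0)\le2\Delta(g)/c_0$. For every $t>0$, with $v_t^2=\int_t^\infty y^{-2}g_0(y)\,dy$,}
\begin{align}
\Delta(g)&\le T_t(g)+T_t(g_0)+t^{-1}d_1(g,g_0),\label{D1}\\
\Delta(g)&\le T_t(g)+T_t(g_0)+t^{-1}h^2(g,g_0)+2v_t\,h(g,g_0).\label{D2}
\end{align}

\head{Proof.} The first claim is immediate, and the second follows from $d_1(f,f_0)\le|1-c(g)/c_0|+\Delta(g)/c_0$, as in HNW. Splitting the integral at $t$ gives (\ref{D1}). For (\ref{D2}), use
$$
|g-g_0|\le(\sqrt g-\sqrt{g_0})^2+2\sqrt{g_0}\,|\sqrt g-\sqrt{g_0}|
$$
on $(t,\infty)$, followed by the Cauchy--Schwarz inequality. \done

Chae et al.\ (2021) use a similar Cauchy--Schwarz step for polynomial moments. The lemma reduces our problem to bounding $T_t(g)$ under the posterior.

The second fact is the square root argument of Walker (2004). Let $R_n=\prod_{i\le n}p(X_i)/p_0(X_i)$.

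\head{Lemma 2.} {\it Let $\Pi'$ be a finite measure on a closed convex set ${\cal C}$ of densities, all at Hellinger distance at least $d$ from $p_0$. Then}
$$
\E\Big(\int R_n\,d\Pi'\Big)^{1/2}\le\Pi'({\cal C})^{1/2}e^{-nd^2/2}.
$$

\head{Proof.} Passing from $n-1$ to $n$ multiplies the integral by $\tilde p(X_n)/p_0(X_n)$, where $\tilde p\in{\cal C}$ depends only on $X_1,\ldots,X_{n-1}$. The square root of this factor has conditional mean $1-h^2(\tilde p,p_0)/2\le e^{-d^2/2}$. \done

\section{The model and inference}

Let ${\rm DP}(\alpha,H)$ be the Dirichlet process with precision $\alpha>0$ and base probability measure $H$ (Ferguson, 1973). HNW compute with a common scale and prove their theorem for component specific scales. We treat both.

\head{Model I.} $g(y)=\int\LN(y|\mu,\sigma^2)\,P(d\mu)$, where $P\sim{\rm DP}(\alpha,H)$ and $\sigma\sim\pi$ are independent, and $\pi$ is any probability measure on $(0,\infty)$.

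\head{Model II.} $g(y)=\int\LN(y|\mu,\sigma^2)\,P(d\mu,d\sigma)$, where $P\sim{\rm DP}(\alpha,H)$ on ${\mathbb R}\times(0,\overline\sigma]$.

\vspace{0.1in}
Throughout we assume that there is a random variable $\xi\ge0$, with all exponential moments finite, such that
\begin{equation}\label{H}
H(\mu<z-u)\le H(\mu<z)\,\Pr(\xi>u),\qquad z\le0,\ u\ge0 .
\end{equation}
In Model II this is required of the conditional laws $H(\cdot|\sigma)$, with one $\xi$ for all $\sigma$. Every normal law ${\rm N}(m,\tau^2)$ qualifies: for $\mu\le0$ and $u\ge4|m|$, its density at $\mu-u$ is at most $e^{-u^2/(4\tau^2)}$ times its density at $\mu$. Every law with support bounded below also qualifies, with $\xi$ constant.

We write $\Pi$ for the prior, $\Pi_n$ for the posterior and $g_n=\int g\,d\Pi_n$. The marginal density $m_n=\int\prod_ip(X_i)\,d\Pi$ is almost surely positive and finite. Since
\begin{equation}\label{tilt}
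y^{-1}\LN(y|\mu,\sigma^2)=e^{-\mu+\sigma^2/2}\,\LN(y|\mu-\sigma^2,\sigma^2)
\end{equation}
and $\int e^{-\mu}dH\le\E e^\xi$, almost every $g$ has $c(g)<\infty$. Hence the posterior of $f$ and its mean
$$
\bar f_n=\int f\,d\Pi_n
$$
are always defined. The estimator $f_n$ of (\ref{fn}) averages before it normalises, and is defined only if $c_n<\infty$.

Our main tool is the next inequality. Let $Z$ be standard normal, with $Z$, $\xi$ and the data independent, and put $V_s=e^{\xi+sZ}$. We use $\E_V$ for expectation over $V_s$ alone. In Model I, let $g_{n,\sigma}$ be the posterior mean of $g$ given $\sigma$.

\head{Lemma 3.} {\it In Model I, for all data, all $K\ge0$ and all $s\ge\sigma$,
\begin{equation}\label{dom}
\int_0^\infty\Big(\frac1y-K\Big)_+g_{n,\sigma}(y)\,dy\le\E_V(V_s-K)_++\frac1n\sum_{i=1}^n\E_V\Big(\frac{V_s}{Y_i}-K\Big)_+ .
\end{equation}
In Model II the same bound holds for $g_n$ and all $s\ge\overline\sigma$.}

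\head{Proof.} Define $\psi(x)=\E(e^{-x+sZ}-K)_+$ and $\Psi(x)=\E\psi(x-\xi)$. Both are nonnegative, convex and nonincreasing, and the right side of (\ref{dom}) is $\Psi(0)+n^{-1}\sum_i\Psi(X_i)$. Adding independent centred noise increases the mean of a convex function, so for $\sigma\le s$,
$$
\int(y^{-1}-K)_+\LN(y|\mu,\sigma^2)\,dy=\E(e^{-\mu+\sigma Z}-K)_+\le\psi(\mu).
$$

We use the partition representation of the posterior (Lo, 1984). Condition on the data, on the partition of $\{1,\ldots,n\}$ into clusters that share a component, and on the scale $\sigma_S$ of each cluster $S$. A new observation joins $S$ with probability $|S|/(n+\alpha)$, and otherwise receives a fresh parameter from $H$. The location $\mu_S$ has law proportional to $l(\mu)H(d\mu)$, with $H(\cdot|\sigma_S)$ in place of $H$ in Model II. Here
$$
l(\mu)=\exp\{-|S|(\mu-\bar X_S)^2/(2\sigma_S^2)\},
$$
and $\bar X_S$ is the average of the $X_i$, $i\in S$.

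Put $z=\min(\bar X_S,0)$ and fix $u\ge0$. Let $a=H(\mu<z-u)$ and $b=H(z-u\le\mu<z)$. The function $l$ increases on $(-\infty,z]$. Its integrals over these two sets are therefore at most $l(z-u)a$ and at least $l(z-u)b$, respectively. So the conditional probability of $\{\mu_S<z-u\}$ is zero if $a=0$, and otherwise is at most $a/(a+b)\le\Pr(\xi>u)$, by (\ref{H}). Thus $\mu_S$ is stochastically larger than $z-\xi$. By monotonicity of $\psi$ and convexity of $\Psi$, the conditional mean of $\psi(\mu_S)$ is at most
$$
\Psi(z)\le\Psi(0)+\Psi(\bar X_S)\le\Psi(0)+\frac1{|S|}\sum_{i\in S}\Psi(X_i).
$$
For a fresh location, (\ref{H}) with $z=0$ bounds the mean of $\psi(\mu)$ by $\Psi(0)$. Weighting these bounds by $|S|/(n+\alpha)$ and $\alpha/(n+\alpha)$ gives $\Psi(0)+(n+\alpha)^{-1}\sum_i\Psi(X_i)$. This does not depend on the partition or on the scales, and (\ref{dom}) follows. \done

We now separate moderate from large scales. Fix $M\ge1$ with $\Pr(|X_1|\le M)\ge3/4$, and let $A\ge4M$. In Model II take also $A\ge\overline\sigma$ and read $\{\sigma>A\}$ as the empty set. Define
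$$
\chi_t(y)=2\,\E_V\Big(\frac{V_A}{y}-\frac1{2t}\Big)_+,\qquad U_n(t)=\chi_t(1)+\frac1n\sum_{i=1}^n\chi_t(Y_i).
$$
Since $y^{-1}\le2\{y^{-1}-(2t)^{-1}\}$ for $y\le t$, Lemma 3 gives
\begin{equation}\label{small}
\int_{\sigma\le A}T_t(g)\,d\Pi_n\le U_n(t).
\end{equation}
On $\{\sigma>A\}$ we use the lemma with $K=0$ and $s=\sigma$, and obtain
\begin{equation}\label{all}
T_t(g_n)\le U_n(t)+\E e^\xi\Big(1+\frac1n\sum_{i=1}^nY_i^{-1}\Big)W_n,\qquad W_n=\int_{\sigma>A}e^{\sigma^2/2}\,d\Pi_n .
\end{equation}
If $\sigma>4M$, then $p\le(\sigma\sqrt{2\pi})^{-1}$ belongs to the closed convex set
$$
{\cal C}_M=\Big\{p:\int_{-M}^Mp\le\tfrac14\Big\},
$$
on which $d_1(p,p_0)\ge1$ and $h(p,p_0)\ge1/2$. In particular,
\begin{equation}\label{large}
\Pi_n(\sigma>A)\le\int d_1(g,g_0)\,d\Pi_n .
\end{equation}
The size of $W_n$ is governed by the integrals
$$
J_k=\int_{\sigma>1}\sigma^{-k}e^{\sigma^2/2}\,\pi(d\sigma),\qquad k=0,1,2,\ldots,
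$$
which are nonincreasing in $k$. Recall that $g_0$ is in the Kullback--Leibler support of $\Pi$ if $\Pi\{\int g_0\log(g_0/g)<\delta\}>0$ for every $\delta>0$.

\head{Lemma 4.} {\it Consider Model I.
\begin{itemize}
\item[(a)] Almost surely, $c_n<\infty$ if and only if $J_n<\infty$.
\item[(b)] For $n\ge k$, $W_n\le J_kA^{k-n}\exp\{C(n+\sum_iX_i^2)\}$, where $C$ depends only on the prior.
\item[(c)] If some $J_k$ is finite and $g_0$ is in the Kullback--Leibler support of $\Pi$, then $W_n\to0$ a.s.
\end{itemize}}

\head{Proof.} Choose $M_0$ with $H[-M_0,M_0]>1/2$. The event $\{P[-M_0,M_0]\ge1/2\}$ has positive prior probability and is independent of $\sigma$. On it, with $\phi$ the standard normal density,
\begin{equation}\label{low}
p(x)\ge\frac1{2\sigma}\,\phi\Big(\frac{|x|+M_0}{\sigma}\Big),\qquad c(g)\ge\frac12\,e^{-M_0+\sigma^2/2}.
\end{equation}
Restricting $\sigma$ to a compact subset of $(0,\infty)$ of positive prior mass gives $m_n\ge\exp\{-C(n+\sum_iX_i^2)\}$. Since $p\le1/\sigma$, we also have $m_nW_n\le J_kA^{k-n}$. This proves (b).

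If $J_n<\infty$, then (b) and (\ref{all}) give $c_n\le1+T_1(g_n)<\infty$. Conversely, integrating (\ref{low}) over $\sigma>1$ shows that $m_nc_n=\int c(g)\prod_ip(X_i)\,d\Pi$ is at least a positive multiple of $J_n$. This proves (a).

For (c), the measure $d\Pi'={\bf 1}(\sigma>A)\sigma^{-k}e^{\sigma^2/2}d\Pi$ is finite and is carried by ${\cal C}_M$. Using $p\le1/\sigma$ for the first $k$ observations,
$$
W_n\int R_n\,d\Pi\le\prod_{i\le k}\frac1{p_0(X_i)}\int\prod_{k<i\le n}\frac{p(X_i)}{p_0(X_i)}\,d\Pi' .
$$
By Lemma 2 with $d=1/2$, Markov's inequality and the Borel--Cantelli lemma, the last integral is eventually below $e^{-n/8}$ a.s. Under Kullback--Leibler support, $\int R_n\,d\Pi\ge e^{-n\delta}$ eventually a.s.\ for every $\delta>0$ (Schwartz, 1965). Take $\delta=1/16$. \done

\section{Asymptotics}

\subsection{Consistency}

\head{Theorem 1.} {\it Let $f_0$ be any density on $(0,\infty)$ with finite mean.
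\begin{itemize}
\item[(i)] In either model, if $\int d_1(g,g_0)\,d\Pi_n\to0$ a.s., then
$$
d_1(\bar f_n,f_0)\le\int d_1(f,f_0)\,d\Pi_n\to0\quad\mbox{a.s.}
$$
\item[(ii)] In Model II, and in Model I when $\pi$ has bounded support, $d_1(g_n,g_0)\to0$ a.s.\ implies that $c_n\to c_0$ and $d_1(f_n,f_0)\to0$ a.s.
\item[(iii)] In Model I with arbitrary $\pi$, let $d_1(g_n,g_0)\to0$ a.s. Suppose that $g_0$ is in the Kullback--Leibler support of $\Pi$, or that $\E X_1^2<\infty$. Then the conclusion of (ii) holds if and only if $J_k<\infty$ for some $k$. If every $J_k$ is infinite, then almost surely $f_n$ is undefined for all $n$.
\end{itemize}}

\head{Proof.} The variable $V_A/Y_1$ has the finite mean $c_0\E V_A$. By the strong law, $U_n(t)\to u(t)=\chi_t(1)+\E\chi_t(Y_1)$ a.s.\ for all rational $t>0$. By dominated convergence, $u(t)\to0$ and $T_t(g_0)\to0$ as $t\to0$.

For (i), bound $d_1(f,f_0)$ by 2 on $\{\sigma>A\}$ and use Lemma 1 elsewhere. With (\ref{small}) and (\ref{large}) this gives
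$$
\int d_1(f,f_0)\,d\Pi_n\le\Big(2+\frac2{c_0t}\Big)\int d_1(g,g_0)\,d\Pi_n+\frac2{c_0}\{U_n(t)+T_t(g_0)\}.
$$
Let $n\to\infty$ and then $t\to0$. The inequality for $\bar f_n$ is Jensen's.

Next we check that $W_n\to0$ a.s.\ when $A$ is large enough. In case (ii), $W_n=0$. In case (iii) with $J_k<\infty$, use Lemma 4(c) under Kullback--Leibler support, and Lemma 4(b) with the strong law when $\E X_1^2<\infty$. Since $n^{-1}\sum_iY_i^{-1}\to c_0$, the bounds (\ref{D1}) and (\ref{all}) now give
$$
\limsup_n\Delta(g_n)\le u(t)+T_t(g_0)\quad\mbox{a.s.}
$$
So $\Delta(g_n)\to0$ a.s., and Lemma 1 yields both limits. If every $J_k$ is infinite, then $c_n=\infty$ for all $n$ by Lemma 4(a). \done

\subsection{Transfer of rates}

For $r>0$ and $0<\varepsilon\le1$ define
$$
\omega_r(\varepsilon)=\begin{cases}
\varepsilon,& r>1,\\
\varepsilon\sqrt{\log(e/\varepsilon)},& r=1,\\
\varepsilon^{2r/(1+r)},& r<1 .
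\end{cases}
$$

\head{Theorem 2.} {\it Suppose that $F_0(y)\le Ly^r$ for all $y>0$ and that $\E X_1^4\le L$. There is a constant $C$, depending only on $r$, $L$ and the prior, such that the following hold for all $n\ge1$ and $0<\varepsilon\le1$.
\begin{itemize}
\item[(i)] In either model, if $\E\int h^2(g,g_0)\,d\Pi_n\le\varepsilon^2$, then
$$
\E\int d_1(f,f_0)\,d\Pi_n\le C\,\omega_r(\varepsilon).
$$
\item[(ii)] In Model II, and in Model I when $J_n<\infty$, if $\E h^2(g_n,g_0)\le\varepsilon^2$, then
$$
\E\,d_1(f_n,f_0)\le C\{\omega_r(\varepsilon)+n^{-1}\}.
$$
\end{itemize}}

\head{Proof.} We can choose $M$ in terms of $L$ alone, and then $c_0\ge\frac34e^{-M}$. Also $1/c_0$ is the mean of $f_0$, which is at least $\frac12(2L)^{-1/r}$. Hence $c_0$ is bounded above and below.

We have $\chi_t(y)\le2\E_V\{y^{-1}V_A{\bf 1}(y<2tV_A)\}$, and therefore
$$
\E\,U_n(t)\le2\E\{V_A(2tV_A)^r\}+2c_0\E\{V_AF_0(2tV_A)\}\le Ct^r,
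$$
since $V_A$ has finite moments of all orders. Likewise $T_t(g_0)=c_0F_0(t)\le Ct^r$. For $t\le1$, integration by parts gives
$$
v_t^2=c_0\int_t^\infty\frac{f_0(y)}y\,dy\le c_0\int_t^\infty\frac{F_0(y)}{y^2}\,dy\le C\Big(1+\int_t^1y^{r-2}\,dy\Big).
$$
With $t=\varepsilon^{2/(1+r)}$ it follows that
\begin{equation}\label{balance}
\E\,U_n(t)+T_t(g_0)+t^{-1}\varepsilon^2+2v_t\varepsilon\le C\omega_r(\varepsilon).
\end{equation}

For (i), Lemma 1, (\ref{small}) and (\ref{balance}) bound the contribution of $\{\sigma\le A\}$ by $C\omega_r(\varepsilon)$. By (\ref{large}), the contribution of $\{\sigma>A\}$ is at most $4\varepsilon\le4\omega_r(\varepsilon)$.

For (ii), let $\Omega=\{\sum_iX_i^2\le(1+\sqrt L)n\}$. Chebyshev's inequality gives $\Pr(\Omega^c)\le L/n$. In Model I apply Lemma 4(b) with the smallest $k$ for which $J_k<\infty$. For $A$ large enough, depending only on $L$ and the prior, it gives $W_n\le Ce^{-n}$ on $\Omega$. In Model II, $W_n=0$. By (\ref{D2}), (\ref{all}) and (\ref{balance}),
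$$
\E\{\Delta(g_n){\bf 1}_\Omega\}\le C\{\omega_r(\varepsilon)+e^{-n}\}.
$$
Now use Lemma 1 on $\Omega$, and $d_1\le2$ on $\Omega^c$. \done

\subsection{Minimax rates}

For positive $\beta,r,\rho,L$, let ${\cal F}={\cal F}(\beta,r,\rho,L)$ consist of the densities $f_0$ with finite mean that satisfy the following two conditions.
\begin{itemize}
\item[{\bf (T)}] $F_0(y)\le Ly^r$ and $1-G_0(y)\le Ly^{-\rho}$ for all $y>0$.
\item[{\bf (S)}] There is a measurable $\ell:{\mathbb R}\to[1,\infty]$ with $\E\,\ell(X_1)^{2\beta}\le L$ and the following property. Whenever $\ell(x)<\infty$, there are numbers $a_j(x)$ with $|a_j(x)|\le\ell(x)^j$ such that, for $|u|\le1/\ell(x)$,
$$
\Big|p_0(x+u)-p_0(x)\Big\{1+\sum_{1\le j<\beta}a_j(x)u^j\Big\}\Big|\le p_0(x)\{\ell(x)|u|\}^\beta .
$$
\end{itemize}
Condition (S) says that $p_0$ is $\beta$--smooth on the local scale $1/\ell(x)$. It is modelled on the local H\"older and derivative moment conditions of Shen et al.\ (2013), which imply it by Taylor's theorem.

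We use Model I with a normal base measure. We assume that for some $\nu\ge1$ and $b_1,b_2>0$, and all small $t$,
\begin{equation}\label{P}
\pi[t,2t]\ge\exp(-b_1t^{-\nu}),\qquad\pi(0,t)\le\exp(-t^{-b_2}).
\end{equation}
This holds when $\sigma^{-\nu}$ has a gamma law, with or without truncation to $\sigma\le\overline\sigma$. The prior $\pi(d\sigma)\propto\exp(-1/\sigma-\sigma^2/2)\,d\sigma$ has full support, satisfies (\ref{P}) with $\nu=1$, and has $J_2<\infty$.

\head{Theorem 3.} {\it Let $\gamma=\min\{1/2,r/(1+r)\}$. There are positive constants $C$ and $C'$ such that the following hold for all large $n$.
\begin{itemize}
\item[(i)] Under (\ref{P}),
$$
\sup_{f_0\in{\cal F}}\E\int d_1(f,f_0)\,d\Pi_n\le C\,n^{-2\beta\gamma/(2\beta+\nu)}(\log n)^{4+\beta/2}.
$$
The same bound holds for $\E\,d_1(\bar f_n,f_0)$ and, if some $J_k$ is finite, for $\E\,d_1(f_n,f_0)$.
\item[(ii)] If $L$ is large enough, given $\beta$, $r$ and $\rho$, then every estimator $\hat f$ satisfies
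$$
\sup_{f_0\in{\cal F}}\E\,d_1(\hat f,f_0)\ge C'\,n^{-2\beta\gamma/(2\beta+1)}.
$$
\end{itemize}
Thus a prior with $\nu=1$ is minimax up to a logarithmic factor for all $\beta$, $r$ and $\rho$ at once, and the power of $\varepsilon$ in Theorem 2 cannot be increased.}

\head{Proof.} (i) As in the previous proof, (T) bounds $c_0$ from above. Since $G_0(y)\le c_0y$,
\begin{equation}\label{tail}
\Pr(|X_1|>x)\le Ce^{-\min(1,\rho)x},\qquad x>0,
\end{equation}
uniformly over ${\cal F}$. So $\E X_1^4$ is uniformly bounded. The Proposition in the Appendix gives
$$
\E h^2(g_n,g_0)\le\E\int h^2(g,g_0)\,d\Pi_n\le Cn^{-2\beta/(2\beta+\nu)}(\log n)^{\beta+7},
$$
where the first inequality is convexity of $h^2$. Now apply Theorem 2.

(ii) We use Assouad's method (see Tsybakov, 2009, Chapter 2), with perturbations that leave the normalising constant unchanged. Start from
$$
p_*(x)\propto e^{(1+r)x}(1+e^x)^{-(1+r+\rho)} .
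$$
This density satisfies (T) for large $L$. All derivatives of $\log p_*$ are bounded, so it also satisfies (S) with a constant $\ell$. Let $m=\lceil n^{1/(2\beta+1)}\rceil$. Put $s=1$ if $r\ge1$ and $s=m$ if $r<1$, and define $\delta$ and $x_0\le0$ by
$$
\delta=s^{-2\beta}=e^{(1+r)x_0}.
$$
On $I=[x_0-2,x_0+1]$ the ratio $p_*/\delta$ lies between two positive constants.

Fix a nonzero smooth function $v$ with compact support in $(0,1)$, and let
$$
\zeta_j(x)=(v''-m^{-1}v')\{m(x-x_0)+j\},\qquad j=1,\ldots,m .
$$
These functions are supported in disjoint subintervals of $[x_0-1,x_0]$ of length $1/m$. Each has the form $w''-w'$ for a compactly supported $w$, so $\int\zeta_j=\int e^{-x}\zeta_j=0$. For $\theta\in\{0,1\}^m$ set
$$
p_\theta=p_*+q_\theta,\qquad q_\theta=\eta\,\delta\,(s/m)^\beta\sum_j\theta_j\zeta_j .
$$
For a small constant $\eta>0$ we have $p_*/2\le p_\theta\le2p_*$. Each $p_\theta$ is therefore a density, with $\int e^{-x}p_\theta=\int e^{-x}p_*$, and its debiased version $f_\theta$ satisfies (T).

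To verify (S), let $j_0$ be the largest integer strictly below $\beta$. Since $s\le m$, we have $|q_\theta^{(j)}|\le C\delta s^\beta m^{j-\beta}\le C\delta s^j$ for $j\le j_0$, and
$$
|q_\theta^{(j_0)}(x+u)-q_\theta^{(j_0)}(x)|\le C\delta s^\beta m^{j_0-\beta}\min(1,m|u|)\le C\delta s^\beta|u|^{\beta-j_0}.
$$
Moreover $q_\theta$ vanishes within distance one of any point outside $I$. By Taylor's theorem, the expansion in (S) holds with $\ell=Cs$ on $I$ and $\ell=C$ elsewhere. The integral $\int\ell^{2\beta}p_\theta$ is bounded because $\delta s^{2\beta}=1$. So every $f_\theta$ is in ${\cal F}$ when $L$ is large enough.

Let $\theta$ and $\theta'$ differ only in coordinate $j$. Then
$$
h^2(p_\theta,p_{\theta'})\le\int\frac{(p_\theta-p_{\theta'})^2}{p_\theta}\le C\eta^2\delta(s/m)^{2\beta}m^{-1}\le C\eta^2/n .
$$
For small $\eta$, the two laws of the sample are thus within total variation distance $1/2$. For large $m$, the $L_1$ distance between $f_\theta$ and $f_{\theta'}$ over the image of the $j$th subinterval is at least a positive constant times $e^{-x_0}\delta(s/m)^\beta/m$. The risks of any estimator over that set, under $\theta$ and $\theta'$, add up to at least half of this distance. Averaging over $\theta$ and summing over $j$ bounds the maximal risk from below by a positive constant times
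$$
e^{-x_0}\delta\,(s/m)^\beta=\delta^{r/(1+r)}(s/m)^\beta=m^{-2\beta\gamma},
$$
which proves (ii). \done

\section{Illustrations}

\noindent{\bf Example 1.} HNW use Model I with $H$ normal and $\sigma^{-2}\sim{\rm Ga}(a,b)$. The density of $\sigma$ then decays like $\sigma^{-2a-1}$, so every $J_k$ is infinite. By Lemma 4(a), $y^{-1}g_n(y)$ is not integrable for any $n$, and the Metropolis chain that HNW use to sample it has an improper target. This is the mixture counterpart of the infinite posterior moments known for a single log--normal; see Fabrizi and Trivisano (2012).

The posterior of $f$ is nevertheless well behaved. Bariletto and Walker (2026, Theorem 3) prove that the posterior of a Gaussian location mixture is almost surely Hellinger consistent under three conditions: $p_0$ is in the Kullback--Leibler support, $\E\log(1+|X_1|)<\infty$, and $\pi(0,n^{-\kappa})$ is exponentially small in $n$ for some $\kappa\in(0,1)$. The gamma prior satisfies the last one with $\kappa=1/2$. Under the first two, Theorem 1(i) therefore shows that the posterior of $f$ and its mean $\bar f_n$ are consistent. For any $\pi$ for which all three hold, Theorem 1(iii) shows that $f_n$ is consistent exactly when some $J_k$ is finite.

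\head{Example 2.} Let $f_0$ be a finite mixture of gamma densities with smallest shape parameter $a$. Then $p_0$ is a positive combination of functions of the form $\exp(a'x-b'e^x)$. Condition (S) holds for every $\beta$ with $\ell(x)=C(1+e^x)$, and (T) holds with $r=a$. Letting $\beta$ grow in Theorem 3(i), the risk of $\bar f_n$ is
$$
O\big(n^{-\min\{1/2,\,a/(1+a)\}+\delta}\big)\quad\mbox{for every }\delta>0,
$$
under any prior satisfying (\ref{P}), including that of Example 1. Both simulated targets of HNW have $a=1$, so the rate for them is nearly $n^{-1/2}$.

\subsection*{Remarks}

\begin{itemize}
\item Theorem 1(ii) contains the theorem of HNW for every Dirichlet process prior on their compact parameter set. For any other prior on that set, $T_t(g)\to0$ uniformly over the model as $t\to0$, and their conclusion follows from (\ref{D1}) alone.
\item By (\ref{tilt}), a posterior draw of $f$ is again a log--normal mixture. Its locations are $\mu_j-\sigma_j^2$, and its weights are proportional to $w_je^{-\mu_j+\sigma_j^2/2}$, where the $w_j$ are the weights of $g$. So $\bar f_n$ can be computed from posterior draws of $g$ without a Metropolis step.
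\item The weight $y^a$, $a>0$, reduces to length bias under the map $Y\mapsto Y^a$, which preserves both models and (\ref{H}). The factor $e^{\sigma^2/2}$ in $J_k$ then becomes $e^{a^2\sigma^2/2}$.
\end{itemize}

\section{Discussion}

The strategy of HNW, to model the sampled density and debias afterwards, is valid far beyond compactly supported mixtures. The reason is the convexity in Lemma 3: replacing observations by their cluster averages cannot inflate an exponential moment. The exponent of the rate survives debiasing when $r\ge1$, which includes every bounded $f_0$. For $r<1$ it is reduced, and Theorem 3(ii) shows that every method suffers the same reduction.

Some questions remain. We have not optimised the power of the logarithm. For $\nu>1$, which includes the gamma prior on the precision, our upper bound does not reach the minimax rate. For $r<1$ the least favourable densities are rough near the origin, and we claim no optimality on smaller classes that exclude them. Finally, Model II keeps an upper bound on the scales, and we do not know the exact condition that should replace it.

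\section*{Appendix: A uniform Hellinger bound}

At a fixed true density, rates of the following kind are due to Kruijer et al.\ (2010) and Shen et al.\ (2013). We need a bound in expectation that is uniform over ${\cal F}$, so we give a proof. The kernel correction follows Kruijer et al.\ (2010), the discretisation follows Ghosal and van der Vaart (2007), and the sieve is that of Shen et al.\ (2013).

\head{Proposition.} {\it In Model I with $H$ normal and $\pi$ satisfying (\ref{P}), for all large $n$,}
$$
\sup_{f_0\in{\cal F}}\E\int h^2(p,p_0)\,d\Pi_n\le Cn^{-2\beta/(2\beta+\nu)}(\log n)^{\beta+7}.
$$

\head{Proof.} All constants, and the meaning of ``large $n$'', depend only on ${\cal F}$ and the prior. Let $\phi_\sigma$ be the ${\rm N}(0,\sigma^2)$ density and $j_0$ the largest integer strictly below $\beta$. Put
$$
t=n^{-1/(2\beta+\nu)},\qquad\kappa=t^{2\beta}(\log n)^\beta,\qquad\Lambda=t^{-\nu}(\log n)^{\beta+5}.
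$$
Then $n\kappa=t^{-\nu}(\log n)^\beta\ge1$, and $\Lambda\le n$ for large $n$. In Steps 1--3, $\sigma\in[t,2t]$ is fixed.

\head{1. Approximation.} Fix an integer $q>j_0/2$. With $\delta_0$ the point mass at zero, define the signed measures
$$
\Gamma=\sum_{j=0}^{q-1}(\delta_0-\phi)^{*j},\qquad\widetilde\Gamma=\phi*\Gamma=\delta_0-(\delta_0-\phi)^{*q}.
$$
Both have total mass one and are linear combinations of the laws ${\rm N}(0,j)$, $0\le j\le q$. The Fourier transform of $\widetilde\Gamma$ at $w$ is $1+O(w^{2q})$, so its moments of orders $1,\ldots,j_0$ vanish. Let
$$
u(x)=\int p_0(x-\sigma z)\,\Gamma(dz),\qquad\tilde u(x)=\phi_\sigma*u(x)=\int p_0(x-\sigma z)\,\widetilde\Gamma(dz).
$$
Put $z_n=2\sqrt{q\log n}$ and
$$
e_n(x)=\int_{|z|>z_n}\{p_0(x-\sigma z)+p_0(x)(1+|z|)^{j_0}\}\,(|\Gamma|+|\widetilde\Gamma|)(dz).
$$
The Gaussian tail bound gives $\int e_n\le C/n$. By (S) there is a constant $\eta\in(0,1)$ such that
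\begin{equation}\label{loc}
|p_0(x+w)-p_0(x)|\le\frac{p_0(x)}{2|\Gamma|({\mathbb R})}\le\frac{p_0(x)}2\qquad\mbox{if }\ell(x)|w|\le\eta .
\end{equation}
Let ${\cal G}=\{x:\sigma z_n\ell(x)\le\eta\}$. Markov's inequality gives $\int_{{\cal G}^c}p_0\le C\kappa$.

On ${\cal G}$, (\ref{loc}) gives $|u-p_0|\le p_0/2+e_n$, so the negative part of $u$ satisfies $u_-\le e_n$. Condition (S) and the vanishing moments give
$$
|\tilde u-p_0|\le C(\sigma\ell)^\beta p_0+e_n\quad\mbox{on }{\cal G}.
$$
Next let $|z|\le z_n$. If $x-\sigma z\in{\cal G}$, then $p_0(x-\sigma z)\le2p_0(x)$ by (\ref{loc}). Splitting according to whether $x-\sigma z$ lies in ${\cal G}$, we get $\int_{{\cal G}^c}p_0(x-\sigma z)\,dx\le3\int_{{\cal G}^c}p_0$. Hence $\int_{{\cal G}^c}(|u|+|\tilde u|)\le C\kappa$, and so $\int u_-\le C\kappa$.

Let $Q$ have the density $u_+/\int u_+$, which is within $2\int u_-$ of $u$ in $L_1$. Then
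$$
|\phi_\sigma*Q-p_0|\le C(\sigma\ell)^\beta p_0{\bf 1}_{\cal G}+e_n',\qquad\int e_n'\le C\kappa,
$$
for some function $e_n'\ge0$. We have $(\sqrt a-\sqrt b)^2\le\min\{(a-b)^2/a,|a-b|\}$. Use the first alternative, with $a=p_0$, where the first term above is the larger, and the second elsewhere. This gives
$$
h^2(\phi_\sigma*Q,p_0)\le C\sigma^{2\beta}\int\ell^{2\beta}p_0+C\kappa\le C\kappa .
$$

\head{2. Discretisation.} By (\ref{tail}) there is $a_n=C\log n$ with $\Pr(|X_1|>a_n)\le n^{-2}$. Then
$$
Q(|\mu|>a_n)\le2\int_{|x|>a_n}\phi_\sigma*Q\le4n^{-2}+4h^2(\phi_\sigma*Q,p_0)\le C\kappa .
$$
Move this mass to zero. Cut $[-a_n,a_n]$ into $\lceil2a_n/\sigma\rceil$ equal intervals and let $i=\lceil\log_2n\rceil$. By Carath\'eodory's theorem, the part of $Q$ in each interval can be replaced by at most $i$ atoms in its closure, with the same moments of orders $0,\ldots,i-1$. Call the result $Q'$. Expand $\phi_\sigma(\cdot-\mu)$ about the midpoint of each interval. Since $\|\phi_\sigma^{(i)}\|_1\le\sigma^{-i}\sqrt{i!}$, the Taylor remainder has $L_1$ norm at most $2^{-i}\le1/n$. Hence $h^2(\phi_\sigma*Q',p_0)\le C\kappa$, and $Q'$ has at most $Ct^{-1}(\log n)^2$ atoms.

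\head{3. Prior mass.} Partition $[-a_n,a_n]$ into cells of length between $\sigma/(2n)$ and $\sigma/n$. Let $I_1,\ldots,I_N$ be the cells that contain an atom of $Q'$ or an integer multiple of $\sigma$, and let $I_0$ be the rest of the line. For large $n$ we have $N\le Ct^{-1}(\log n)^2\le n$. The Dirichlet parameters $\alpha_j=\alpha H(I_j)$ satisfy $\alpha/2\le\alpha_0\le\alpha$ and $e^{-C(\log n)^2}\le\alpha_j\le1$ for $j\ge1$. Consider the event
$$
n^{-3}\le P(I_j)-(1-2/n)Q'(I_j)\le2n^{-3},\qquad j=1,\ldots,N .
$$
On this box, of volume $n^{-3N}$, we have $1/n\le P(I_0)\le2/n$, and the Dirichlet density is at least $C^{-1}n^{-\alpha}\prod_{j\ge1}\alpha_j$. So the event has probability at least $\exp\{-CN(\log n)^2\}$. On it, $p=\phi_\sigma*P$ is within $C/n$ of $\phi_\sigma*Q'$ in $L_1$. Also every point of $[-a_n,a_n]$ is within $2\sigma$ of a whole cell $I_j$, $j\ge1$, so $p\ge n^{-3}\phi(2)/\sigma\ge n^{-3}$ there. Integrating over $\sigma\in[t,2t]$ and using (\ref{P}), we find that
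$$
{\cal B}=\{p:\ h^2(p,p_0)\le C\kappa,\ \ p\ge n^{-3}\mbox{ on }[-a_n,a_n]\}
$$
has $\Pi({\cal B})\ge\exp\{-Ct^{-\nu}(\log n)^4\}\ge e^{-\Lambda/2}$.

\head{4. The denominator.} Let $D_n=\int R_n\,d\Pi$ and $S=\{x:|x|\le a_n,\ \ell(x)\le n^{1/\beta}\}$. Then $\Pr(X_1\notin S)\le Cn^{-2}$. Integrating (\ref{loc}) over $w$ shows that $p_0\le\ell/\eta$. Hence, for a large constant $C_1$ and $\theta=1/(C_1\log n)$, every $p\in{\cal B}$ has $p\ge e^{-1/\theta}p_0$ on $S$.

For $0<\theta\le1$ and $w\ge e^{-1/\theta}$,
$$
w^{-\theta}\le1-2\theta(\sqrt w-1)+48(\sqrt w-1)^2 .
$$
For $\sqrt w\ge1/2$ this is Taylor's theorem in the variable $\sqrt w$. Otherwise the left side is at most $e$ and the right side is at least 13. The right side is positive for all $w\ge0$, so for $p\in{\cal B}$,
$$
\int_S(p_0/p)^\theta p_0\le1+49h^2(p,p_0)\le e^{C\kappa}.
$$
Jensen's inequality gives $\{D_n/\Pi({\cal B})\}^{-\theta}\le\Pi({\cal B})^{-1}\int_{\cal B}R_n^{-\theta}\,d\Pi$. By Markov's inequality, on the event that all $X_i$ lie in $S$,
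\begin{equation}\label{den}
\Pr(D_n<e^{-\Lambda})\le Cn^{-1}+\exp(-\theta\Lambda/2+Cn\kappa)\le C/n .
\end{equation}

\head{5. The numerator.} Write $P=\sum_jw_j\delta_{\mu_j}$ in stick--breaking form (Sethuraman, 1994). By (\ref{tail}), one $M$ serves for all of ${\cal F}$. Let $N'=\lceil\Lambda\rceil$ and
$$
{\cal S}=\Big\{n^{-2/b_2}\le\sigma\le4M,\quad\sum_{j>N'}w_j\le n^{-1},\quad\max_{j\le N'}|\mu_j|\le n\Big\}.
$$
The variable $-\log\sum_{j>N'}w_j$ has the law ${\rm Ga}(N',\alpha)$. So ${\cal R}=\{\sigma\le4M\}\setminus{\cal S}$ satisfies
$$
\Pi({\cal R})\le e^{-n^2}+\Big(\frac{e\alpha\log n}{N'}\Big)^{N'}+N'H(|\mu|>n)\le e^{-2\Lambda},
$$
and therefore $\E\{\Pi_n({\cal R}){\bf 1}(D_n\ge e^{-\Lambda})\}\le e^{-\Lambda}$.

On ${\cal S}$, round the first $N'$ weights to multiples of $n^{-2}$, and round $\sigma$ and the first $N'$ locations to multiples of $n^{-1-2/b_2}$. This covers the corresponding densities by at most $\exp(C\Lambda\log n)$ closed $L_1$ balls of radius $C/n$. The densities in each ball form a convex set of Hellinger diameter at most $Cn^{-1/2}$.

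Put $\varepsilon^2=\Lambda(\log n)^2/n$. For large $n$, any of these sets that meets $\{h(p,p_0)>2\varepsilon\}$ lies at distance at least $\varepsilon$ from $p_0$. So does ${\cal C}_M$, which contains $\{\sigma>4M\}$. For each such set ${\cal C}$, the inequality $\Pi_n({\cal C})\le\Pi_n({\cal C})^{1/2}$ and Lemma 2 give
$$
\E\{\Pi_n({\cal C}){\bf 1}(D_n\ge e^{-\Lambda})\}\le\exp(\Lambda/2-n\varepsilon^2/2).
$$
Summing over these sets, and adding the term for ${\cal R}$ and (\ref{den}), we obtain $\E\,\Pi_n\{h(p,p_0)>2\varepsilon\}\le C/n$. Since $h^2\le2$,
$$
\E\int h^2(p,p_0)\,d\Pi_n\le4\varepsilon^2+C/n ,
$$
and $\varepsilon^2=n^{-2\beta/(2\beta+\nu)}(\log n)^{\beta+7}$. \done

\section*{References}

\begin{description}

\item {\sc Bariletto, N. and Walker, S.G.} Posterior consistency of infinite Gaussian mixtures with Kullback--Leibler support. arXiv:2612.37389 (2026).

\item {\sc Chae, M., De Blasi, P. and Walker, S.G.} Posterior asymptotics in Wasserstein metrics on the real line. {\sl Electronic Journal of Statistics} {\bf 15} (2021). arXiv:2003.05599.

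\item {\sc Cox, D.R.} Some sampling problems in technology. In {\sl New Developments in Survey Sampling}. Wiley, New York (1969).

\item {\sc Efromovich, S.} Density estimation for biased data. {\sl Annals of Statistics} {\bf 32}, 1137--1161 (2004).

\item {\sc Fabrizi, E. and Trivisano, C.} Bayesian estimation of log--normal means with finite quadratic expected loss. {\sl Bayesian Analysis} {\bf 7}, 975--996 (2012).

\item {\sc Ferguson, T.S.} A Bayesian analysis of some nonparametric problems. {\sl Annals of Statistics} {\bf 1}, 209--230 (1973).

\item {\sc Ghosal, S. and van der Vaart, A.W.} Posterior convergence rates of Dirichlet mixtures at smooth densities. {\sl Annals of Statistics} {\bf 35}, 697--723 (2007).

\item {\sc Hatjispyros, S.J., Nicoleris, T. and Walker, S.G.} Bayesian nonparametric density estimation under length bias. arXiv:1510.06307 (2015).

\item {\sc Jones, M.C.} Kernel density estimation for length biased data. {\sl Biometrika} {\bf 78}, 511--519 (1991).

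\item {\sc Kruijer, W., Rousseau, J. and van der Vaart, A.W.} Adaptive Bayesian density estimation with location--scale mixtures. {\sl Electronic Journal of Statistics} {\bf 4}, 1225--1257 (2010).

\item {\sc Lijoi, A., Pr\"unster, I. and Walker, S.G.} On consistency of nonparametric normal mixtures for Bayesian density estimation. {\sl Journal of the American Statistical Association} {\bf 100}, 1292--1296 (2005).

\item {\sc Lo, A.Y.} On a class of Bayesian nonparametric estimates: I. Density estimates. {\sl Annals of Statistics} {\bf 12}, 351--357 (1984).

\item {\sc Patil, G.P. and Rao, C.R.} Weighted distributions and size--biased sampling with applications to wildlife populations and human families. {\sl Biometrics} {\bf 34}, 179--189 (1978).

\item {\sc Schwartz, L.} On Bayes procedures. {\sl Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} {\bf 4}, 10--26 (1965).

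\item {\sc Sethuraman, J.} A constructive definition of Dirichlet priors. {\sl Statistica Sinica} {\bf 4}, 639--650 (1994).

\item {\sc Shen, W., Tokdar, S.T. and Ghosal, S.} Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. {\sl Biometrika} {\bf 100}, 623--640 (2013).

\item {\sc Tsybakov, A.B.} {\sl Introduction to Nonparametric Estimation}. Springer, New York (2009).

\item {\sc Vardi, Y.} Nonparametric estimation in the presence of length bias. {\sl Annals of Statistics} {\bf 10}, 616--620 (1982).

\item {\sc Walker, S.G.} New approaches to Bayesian consistency. {\sl Annals of Statistics} {\bf 32}, 2028--2043 (2004).

\end{description}

\end{document}
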